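# The Spectrum of an Augmentation Preconditioner at Feasible Interior-Point Iterates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the block diagonal augmentation preconditioner at strictly feasible primal-dual iterates of a convex quadratic program. Rees and Greif showed that the preconditioned eigenvalues other than $\pm1$ lie in $(-1,0)$. We bound each of them from both sides in terms of the set of near-optimal Lagrange multipliers. Write the negative eigenvalues as $-1/(1+\tau_i)$. On the central path of a problem with $q$ inequalities, projections of that set determine the geometric mean of any $j$ consecutive $\tau_i$ up to a factor $O(1+q/j)$, and this order is optimal. For linear programs we also bound $\sum_i\tau_i$, with a constant that is sharp within a factor of two. This gives matching, dimension-free bounds on the worst-case number of MINRES steps with exact inner solves. The step bounds extend to quadratic programs for tolerances no smaller than $e^{-q}$. Finally, we show that with a fixed weight matrix the worst-case step count can rise and fall exponentially many times along one central path.

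## 1 Introduction

Most of the work in an interior point method goes into a sequence of saddle point systems whose spectra change greatly from the first step to the last. Consider the quadratic programming (QP) problem

$$\min_x\ f(x)=\tfrac12x^THx+c^Tx\quad\text{subject to}\quad Ax=b,\ \ Cx\ge d,$$

where $H$ is $n\times n$ and symmetric positive semi-definite, $A$ is $m\times n$ of rank $m$, and $C$ is $q\times n$. We call $(x,y,z,s)$ an *interior iterate* if

$$Hx+c=A^Ty+C^Tz,\qquad Ax=b,\qquad Cx-s=d,\qquad s>0,\quad z>0. \tag{1}$$

It lies on the *central path* if all the products $s_lz_l$ have the same value $\mu$. With $S=\operatorname{diag}(s)$ and $Z=\operatorname{diag}(z)$, the matrix of the step equations is

$$\mathcal A=\begin{pmatrix}G&A^T\\A&0\end{pmatrix},\qquad G=H+C^TS^{-1}ZC.$$

We assume throughout that $\mathcal A$ is nonsingular. Linear programming (LP) is the case $H=0$. An LP is in *standard form* if also $C=I$ and $d=0$.

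Building on work of Greif and Schötzau [10], Rees and Greif [12] applied to these systems the preconditioner

$$\mathcal M=\begin{pmatrix}G+A^TW^{-1}A&0\\0&W\end{pmatrix},$$

with a symmetric positive definite weight $W$. By their main theorem, $\mathcal M^{-1}\mathcal A$ has the eigenvalue $1$ with multiplicity $n$ and the eigenvalue $-1$ with multiplicity $p=\dim\ker G$. The other eigenvalues solve a reduced eigenproblem and lie in $(-1,0)$.

However, $\ker G=\ker H\cap\ker C$ is the same at every iterate, and it is trivial for an LP in standard form. These multiplicities and this interval therefore do not distinguish one iterate from another. They give no convergence rate, and they do not account for the "hump" in MINRES iteration counts observed in [12].

In this paper we locate the negative eigenvalues $-1/(1+\tau_i)$ at every interior iterate, without assuming nondegeneracy or strict complementarity. They are governed by the set of multipliers that are optimal to within a fixed multiple of the duality gap.

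* Theorem 1 bounds every $\tau_i$, and every product of consecutive $\tau_i$, from both sides by volumes of projections of this set. It also bounds sums of the $\tau_i$ by its diameter. Proposition 1 shows that the factors in the product bound, and the sum bound for LP, are optimal up to absolute constants.
* Theorem 2 concerns the number of MINRES steps needed to reduce the residual by $e^{-L}$, where $L\ge3$, in exact arithmetic. Let $\kappa$ be the squared half-diameter of the set in the $W$-norm, divided by $\min_l s_lz_l$. Over problems with $H=0$ or $q\ge L$, the worst case has order
$$1+\sqrt{\kappa L}+\frac{L}{\log(e+L/\kappa)}.$$
* Corollary 1 limits the size of a hump when the weight is proportional to $\mu$. Theorem 3 shows that with $W=I$ the worst-case step count can have exponentially many humps.

Augmentation preconditioners have mostly been analyzed algebraically. The reduction to a smaller eigenproblem is known [10, 12], and we claim no novelty for it. Golub, Greif and Varah [8] treat a variant that uses the exact augmented Schur complement. Bradley and Greif [6] show that this variant leaves four distinct eigenvalues when the weight has minimal rank. Morini, Simoncini and Tani [11] give spectral estimates for unreduced KKT matrices with augmented preconditioners.

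Our geometric approach also has precedents. Barrier Hessians give ellipsoidal approximations of polytopes and level sets, as shown by Sonnevend [14]. Xiong and Freund [16] exploit this for first-order methods, and Allamigeon et al. [2] compare the central path with coordinatewise maxima over level sets. Our bound for a single eigenvalue is a form of this classical argument, which loses a factor of order $q$. To reduce the loss to $1+q/j$ for $j$ eigenvalues, and to obtain the sum bound, we replace the inscribed ellipsoid by a section of a cube. We then apply theorems of Vaaler [15] and of Ball and Prodromou [4]. A related volume estimate, for a whole polytope at its analytic center, is due to Barvinok and Rudelson [5].

Section 2 contains the spectral theorem and its sharpness. Section 3 treats MINRES and the choice of $W$. The example with many humps is in Section 4, and Section 5 concludes.

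## 2 The Preconditioning Approach

Partition the inverse of the saddle point matrix as

$$\mathcal A^{-1}=\begin{pmatrix}*&E\\E^T&-T\end{pmatrix}.$$

Then

$$GE=A^TT,\qquad AE=I,\qquad T=E^TGE. \tag{2}$$

If $G$ is nonsingular, then $T=(AG^{-1}A^T)^{-1}$. Let $\tau_1\ge\dots\ge\tau_m\ge0$ be the eigenvalues of $\hat T=W^{1/2}TW^{1/2}$. Let $\mu_1\le\dots\le\mu_q$ be the products $s_lz_l$ in increasing order, with $1/\mu_1=0$ if $q=0$. We write $\|h\|_H^2=h^THh$.

### 2.1 Near-Optimal Multipliers

Let $f^*$ be the optimal value of the QP. Define the dual function and its level sets by

$$\psi(y')=\inf_{Cx'\ge d}\{f(x')-y'^T(Ax'-b)\},\qquad Y_\epsilon=\{y':\psi(y')\ge f^*-\epsilon\}.$$

The set $Y_\epsilon$ is closed and convex, and does not depend on the iterate. For an LP in standard form it equals $\{y':A^Ty'\le c,\ b^Ty'\ge f^*-\epsilon\}$.

Call $(x',y',z')$ *dual feasible* if $z'\ge0$ and $Hx'+c=A^Ty'+C^Tz'$. The Lagrangian with multipliers $(y',z')$ is then minimized at $x'$, and its value at the iterate $x$ is $f(x)-s^Tz'$. Hence

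$$\psi(y')\ \ge\ f(x)-s^Tz'-\tfrac12\|x'-x\|_H^2. \tag{3}$$

If $\psi(y')$ is finite, the convex QP that defines it has a minimizer $x'$ and a KKT multiplier $z'$. This triple is dual feasible and gives equality in (3).

For a $j$-dimensional subspace $\mathcal E\subseteq\mathbb R^m$, project $W^{1/2}Y_\epsilon$ orthogonally onto $\mathcal E$. Let $\rho(\mathcal E)$ be the radius of the $j$-dimensional ball with the same volume as this projection. For $i,j\ge1$ with $i+j-1\le m$, put

$$\rho_{i,j}=\sup_{\dim\mathcal F=i+j-1}\ \ \inf_{\mathcal E\subseteq\mathcal F,\ \dim\mathcal E=j}\rho(\mathcal E).$$

The numbers $\rho_{i,1}$ are the successive half-widths of $W^{1/2}Y_\epsilon$. In particular, $\rho:=\rho_{1,1}$ is half its diameter.

We use three published results. Let $B$ have $j$ columns and rank $j$, and let $K=\{a\in\mathbb R^j:\|Ba\|_\infty\le1\}$. Thus $BK$ is a central section of a cube. Let $\omega_j$ be the volume of the unit ball in $\mathbb R^j$.

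* **Vaaler [15].** $\operatorname{vol}K\ge2^j\det(B^TB)^{-1/2}$.
* **Ball and Prodromou [4].** There is a random vector $a$ with values in $K$ such that $\mathbb E\,aa^T\succeq(B^TB)^{-1}$. Equivalently, the cube section carries a probability measure whose second moment matrix dominates the identity on its span.
* **Blaschke–Santaló** (see [13]). The polar $K^\circ=\{w:w^Ta\le1\text{ for all }a\in K\}$ satisfies $\operatorname{vol}K\cdot\operatorname{vol}K^\circ\le\omega_j^2$.

### 2.2 The Spectrum of the Preconditioned Matrix

**Theorem 1.** *Let $(x,y,z,s)$ be an interior iterate, and let $\epsilon>0$ satisfy $\epsilon\ge4s^Tz$. The eigenvalues of $\mathcal M^{-1}\mathcal A$ are $1$, with multiplicity $n$, and*

$$\lambda_i=-\frac1{1+\tau_i},\qquad i=1,\dots,m,$$

*of which exactly $p$ equal $-1$. Define*

$$\theta_j=\prod_{l=1}^{\min(j,q)}\Big(1+\frac{\epsilon}{j\mu_l}\Big)^{1/j}.$$

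*Then, whenever $i+j-1\le m$,*

$$\frac{1}{14\,\theta_j}\,\frac{\rho_{i,j}^2}{\epsilon}\ \le\ (\tau_i\tau_{i+1}\cdots\tau_{i+j-1})^{1/j}\ \le\ 5\,\theta_j\,\frac{\rho_{i,j}^2}{\epsilon}. \tag{4}$$

*Moreover,*

$$\tau_1+\dots+\tau_j\le\rho^2\Big(\frac1{\mu_1}+\frac j\epsilon\Big),\qquad j=1,\dots,m, \tag{5}$$

*and the term $j/\epsilon$ can be omitted if $H=0$.*

*Proof.* **The eigenvectors.** The matrices $\mathcal A$ and $\mathcal M$ agree on the $n$-dimensional space of vectors $(h,W^{-1}Ah)$. Next, suppose $Tu=\tau W^{-1}u$, and set $v=(Eu,-(1+\tau)W^{-1}u)$. By (2),

$$\mathcal Av=(-A^TW^{-1}u,\ u),\qquad \mathcal Mv=-(1+\tau)\,\mathcal Av.$$

This gives the other $m$ eigenvalues.

If $Tu=0$, then $Eu\in\ker G$ and $u=AEu$. Conversely, $Gh=0$ implies $TAh=E^TGh=0$. So $\ker T=A\ker G$. This space has dimension $p$, because $\mathcal A$ is nonsingular.

**Projections.** Fix a $j$-dimensional subspace $\mathcal E$ with orthonormal basis matrix $Q$. Put

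$$U=W^{1/2}Q,\qquad \Gamma=(U^TTU)^{1/2}=(Q^T\hat TQ)^{1/2}.$$

In this basis, the projection of $W^{1/2}Y_\epsilon$ is $U^TY_\epsilon$. We will show that

$$\frac{\epsilon}{5\theta_j}(\det\Gamma)^{2/j}\ \le\ \rho(\mathcal E)^2\ \le\ 14\,\epsilon\,\theta_j(\det\Gamma)^{2/j}. \tag{6}$$

Suppose first that $\Gamma$ is singular. Choose $u\ne0$ in the range of $U$ with $Tu=0$. Then $h=Eu$ lies in $\ker H\cap\ker C$, so $u^Ty'=h^TA^Ty'=h^Tc$ for every dual feasible triple. The projection therefore lies in a hyperplane, and all terms in (6) vanish.

Now let $\Gamma$ be nonsingular, and define $F=EU\Gamma^{-1}$ and $P=S^{-1}CF$. By (2),

$$AF=U\Gamma^{-1},\qquad F^THF+P^TSZP=F^TGF=I. \tag{7}$$

Let

$$B=\begin{pmatrix}\sqrt{j/\epsilon}\;I\\P\end{pmatrix},\qquad K=\{a:\|Ba\|_\infty\le1\}.$$

Every $a\in K$ satisfies

$$\|Pa\|_\infty\le1,\qquad \|Fa\|_H^2\le\|a\|_2^2\le\epsilon. \tag{8}$$

**An inner inclusion.** For $a\in K$, put

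$$x'=x+Fa,\qquad y'=y+TU\Gamma^{-1}a,\qquad z'=z-ZPa.$$

We have $HFa+C^TZPa=GFa=A^TTU\Gamma^{-1}a$, and (8) gives $0\le z'\le2z$. Hence this triple is dual feasible. By (3),

$$\psi(y')\ge f^*-2s^Tz-\epsilon/2\ge f^*-\epsilon.$$

Since $U^Ty'=U^Ty+\Gamma a$, it follows that

$$U^Ty+\Gamma K\subseteq U^TY_\epsilon. \tag{9}$$

**An outer inclusion.** Let $y'\in Y_\epsilon$, and choose $x',z'$ with equality in (3). Applying (3) to the iterate itself, together with weak duality, gives $f(x)-f^*\le s^Tz$. Therefore

$$s^Tz'+\tfrac12\|x'-x\|_H^2\le f(x)-f^*+\epsilon\le\tfrac54\epsilon.$$

Set $w_0=F^T(Hx+c)$. By (7) and dual feasibility,

$$\Gamma^{-1}U^Ty'-w_0=F^TH(x'-x)-P^TSz'.$$

By (8), the inner product of this vector with any $a\in K$ is at most

$$\tfrac12\|Fa\|_H^2+\tfrac12\|x'-x\|_H^2+s^Tz'\le\tfrac74\epsilon.$$

Thus

$$U^TY_\epsilon\subseteq\Gamma\big(w_0+\tfrac74\epsilon K^\circ\big). \tag{10}$$

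Together with the singular case, this also shows that $Y_\epsilon$ is bounded.

**Volumes.** By (7), $P=(SZ)^{-1/2}V$ with $\|V\|_2\le1$. So the $l$th largest eigenvalue of $P^TP$ is at most $1/\mu_l$ for $l\le q$, and is zero for $l>q$. Hence

$$\det(B^TB)^{1/j}\le j\theta_j/\epsilon.$$

Vaaler's theorem and the Stirling estimate $\omega_j^{2/j}\le2\pi e/j$ give

$$\Big(\frac{\operatorname{vol}K}{\omega_j}\Big)^{2/j}\ge\frac{2\epsilon}{\pi e\,\theta_j}.$$

The Blaschke–Santaló inequality then gives

$$\Big(\frac{\operatorname{vol}K^\circ}{\omega_j}\Big)^{2/j}\le\frac{\pi e\,\theta_j}{2\epsilon}.$$

Since $\pi e/2<5$ and $(7/4)^2\pi e/2<14$, taking volumes in (9) and (10) proves (6).

Now fix $\mathcal F$ of dimension $i+j-1$. By Cauchy interlacing, the minimum of $\det(Q^T\hat TQ)$ over $\mathcal E\subseteq\mathcal F$ is the product of the $j$ smallest eigenvalues of the compression of $\hat T$ to $\mathcal F$. By interlacing again, this product is at most $\tau_i\cdots\tau_{i+j-1}$, with equality when leading eigenvectors span $\mathcal F$. Taking the infimum and then the supremum in (6) proves (4).

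**Sums.** To prove (5) we may assume $\tau_j>0$, since zero eigenvalues add nothing to the sum. Let $Q$ consist of $j$ leading eigenvectors of $\hat T$, so that $\Gamma^2=\operatorname{diag}(\tau_1,\dots,\tau_j)$. Since $K=-K$, inclusion (9) gives $\|\Gamma a\|_2\le\rho$ for all $a\in K$. With the random vector of Ball and Prodromou,

$$\rho^2\ge\mathbb E\|\Gamma a\|_2^2\ge\operatorname{tr}\big(\Gamma^2(B^TB)^{-1}\big)\ge\frac{\tau_1+\dots+\tau_j}{j/\epsilon+1/\mu_1}.$$

If $H=0$, take $B=P$ instead. This matrix has rank $j$ by (7). The proof of (9) still applies because $\|Fa\|_H=0$, and the term $j/\epsilon$ disappears. □

Every positive semi-definite $G$ arises with $q=0$ and $H=G$, so Theorem 1 contains the multiplicities and the interval of [12, Theorem 1]. An infeasible iterate with $s,z>0$ satisfies (1) after a shift of $b$, $c$ and $d$. The theorem applies to it with the set $Y_\epsilon$ of the shifted problem.

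On the central path, with $\epsilon=4q\mu$, we have $\theta_j\le1+4q/j$. The factors in (4) are thus bounded when $j$ is at least a fixed fraction of $q$. The case $i=j=1$ gives a criterion for clustering as $\mu\to0$ with $W$ fixed. All negative eigenvalues tend to $-1$ if and only if $\operatorname{diam}Y_\epsilon=o(\sqrt\epsilon)$. They stay away from zero if and only if $\operatorname{diam}Y_\epsilon=O(\sqrt\epsilon)$.

### 2.3 Sharpness

From now on we assume $q\ge1$ and set

$$\epsilon=4s^Tz,\qquad \kappa=\rho^2/\mu_1.$$

For an LP, (5) reads $\sum_i\tau_i\le\kappa$. We write $\asymp$ for equality up to constant factors, which are absolute unless stated otherwise.

**Proposition 1.** *The following hold for LPs in standard form, with $W=I$, at the central point with $\mu=1$.*

*(a) For all $j\ge1$ and $q\ge2j$, there are two LPs with $m=j$, with $q$ inequalities, and with the same dual function, for which the ratio*

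$$\frac{(\tau_1\cdots\tau_j)^{1/j}}{\rho_{1,j}^2/\epsilon}$$

*has order $\theta_j$ and $1/\theta_j$, respectively.*

*(b) Any positive numbers $\tau_1\ge\dots\ge\tau_m$ occur for an LP with $\kappa=2\sum_i\tau_i$.*

*Proof.* We take $b=0$, so that $Y_\epsilon=\{y:A^Ty\le c\}$. A point $y$ with $z=c-A^Ty>0$ is central with $\mu=1$ if the vector with entries $x_l=1/z_l$ satisfies $Ax=0$. In that case $T=(AZ^{-2}A^T)^{-1}$.

(a) Let $k$ be an integer with $2\le k\le q/j$. Describe the cube $[0,1]^j$ by $k-1$ copies of each inequality $-y_l\le0$, one copy of each inequality $y_l\le1$, and $q-jk$ inequalities $0\le1$. The point with all $y_l=1-1/k$ is central, and $T=(k-1)k^{-3}I$.

Here $\rho_{1,j}^2=\omega_j^{-2/j}\asymp j$, $\epsilon=4q$ and $\theta_j\asymp q/j$. The ratio therefore has order $q/(jk^2)$. Take $k=2$ and $k=\lfloor q/j\rfloor$.

(b) Take the inequalities $\pm y_i\le\sqrt{2\tau_i}$. The origin is central, $T=\operatorname{diag}(\tau_i)$, and $\rho^2=2\sum_i\tau_i$. □

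By (a), no estimate based only on the dual function, the dimensions, $W$ and $\mu$ can improve the order of the factors in (4). Part (b) and (5) characterize, up to a factor of two, the spectra that an LP in standard form can have when $\kappa\le\kappa_0$. The condition $\sum_i\tau_i\le\kappa_0$ is necessary, and $\sum_i\tau_i\le\kappa_0/2$ is sufficient.

## 3 Practical Considerations and Computational Cost

We now turn the spectral bounds into iteration counts. We assume exact arithmetic and exact solves with $\mathcal M$.

### 3.1 The Number of MINRES Steps

Let $r_k$ be the residual after $k$ steps of preconditioned MINRES, measured in the $\mathcal M^{-1}$-norm. Let $\beta_\lambda$ denote the coordinates of $\mathcal M^{-1/2}r_0$ in an orthonormal eigenbasis of $\mathcal M^{-1/2}\mathcal A\mathcal M^{-1/2}$. Then $\|r_k\|^2$ is the minimum of $\sum\beta_\lambda^2\Pi(\lambda)^2$ over polynomials $\Pi$ of degree at most $k$ with $\Pi(0)=1$.

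We need a standard lower bound, which goes back to Greenbaum [9]. Choose $k+1$ distinct eigenvalues, let $\ell_\lambda$ be their Lagrange polynomials, and put $\Lambda=\sum|\ell_\lambda(0)|$. Take $\beta_\lambda^2=|\ell_\lambda(0)|/\Lambda$ for these eigenvalues, and set the other coordinates to zero. Since $1=\sum\ell_\lambda(0)\Pi(\lambda)$, the Cauchy–Schwarz inequality gives

$$\|r_k\|\ge\|r_0\|/\Lambda. \tag{11}$$

Let $N(\kappa_0,L)$ be the least $k$ that guarantees $\|r_k\|\le e^{-L}\|r_0\|$ for every problem with $H=0$ or $q\ge L$, every interior iterate and weight with $\kappa\le\kappa_0$, and every $r_0$.

The proof below places roots at outlying eigenvalues, as in Axelsson and Lindskog [3]. A square root dependence on the logarithm of the error is also known from the polynomial approximation of Boolean functions [7].

**Theorem 2.** *Let $j,\nu$ be positive integers, and suppose $H=0$ or $j\le4q$. At every interior iterate,*

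$$\|r_{j\nu+1}\|\le2\Big(\frac{2\kappa}{j\nu^2}\Big)^j\|r_0\|. \tag{12}$$

*For all $\kappa_0>0$ and $L\ge3$,*

$$N(\kappa_0,L)\asymp1+\sqrt{\kappa_0L}+\frac{L}{\log(e+L/\kappa_0)}. \tag{13}$$

*The lower bound already holds for central points of LPs in standard form with $W=I$.*

*Proof.* **The residual bound.** MINRES terminates within $m+1$ steps, so assume $j<m$. Let $\mathcal T_\nu$ be the Chebyshev polynomial of degree $\nu$, and put

$$\varphi(t)=\frac{1-\mathcal T_\nu(1-2t)}{2\nu^2t}.$$

This polynomial has degree $\nu-1$. It satisfies $\varphi(0)=1$ and $0\le t\varphi(t)\le\nu^{-2}$ on $[0,1]$. Define

$$\Pi(\lambda)=(1-\lambda)\,\varphi(-\lambda)^j\prod_{l=1}^j\big(1+(1+\tau_l)\lambda\big).$$

Then $\Pi$ has degree $j\nu+1$, satisfies $\Pi(0)=1$, and vanishes at $1,\lambda_1,\dots,\lambda_j$. For $i>j\ge l$ and $t=-\lambda_i$,

$$|1-(1+\tau_l)t|=(\tau_l-\tau_i)t\le\tau_lt.$$

Consequently,

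$$\|r_{j\nu+1}\|\le2\,\nu^{-2j}\,\tau_1\cdots\tau_j\,\|r_0\|. \tag{14}$$

Since $\epsilon\ge4q\mu_1$, the hypothesis and (5) give $\tau_1+\dots+\tau_j\le2\kappa$. The arithmetic–geometric mean inequality now yields (12).

**The upper bound in (13).** Put $\xi=L/\kappa_0$. Both choices of $j$ below satisfy $j\le4L$, so (12) applies.

If $\xi<e^2$, take $j=\lceil L\rceil+1$ and $\nu=\lceil\sqrt{2e\kappa_0/j}\,\rceil$. The factor in (12) is at most $2e^{-j}\le e^{-L}$. The number of steps is at most $1+j+\sqrt{2e\kappa_0j}$. This is $O(\sqrt{\kappa_0L})$, because $L<e\sqrt{\kappa_0L}$.

If $\xi\ge e^2$, take $\nu=1$ and $j=\lceil4L/\log\xi\rceil$. Then $j/(2\kappa_0)\ge2\xi/\log\xi\ge\sqrt\xi$. The factor in (12) is at most $2\xi^{-j/2}\le e^{-L}$. The number of steps is $O(1+L/\log(e+\xi))$.

**The lower bound in (13).** Let $k=N(\kappa_0,L)\ge1$, and set

$$w=\min\Big\{\frac{\sqrt{\kappa_0}}3,\ \frac{\kappa_0}{9k}\Big\},\qquad \alpha=(1+w)^{-2},\qquad t(\phi)=\frac{1+\alpha}2-\frac{1-\alpha}2\cos\phi.$$

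Put $t_l=t(l\pi/k)$ for $l=0,\dots,k$. The function $1/t(\phi)$ decreases on $[0,\pi]$ and has mean value $\alpha^{-1/2}$. Hence

$$\sum_{l=0}^k\Big(\frac1{t_l}-1\Big)\le\Big(\frac1\alpha-1\Big)+k(\alpha^{-1/2}-1)=w^2+(k+2)w\le\frac49\kappa_0.$$

Choose $\zeta<1$ so close to $1$ that $\sum_l(1/(\zeta t_l)-1)\le\kappa_0/2$. By Proposition 1(b), there is an LP with $\kappa\le\kappa_0$ whose negative eigenvalues are the numbers $-\zeta t_l$.

These are the extremal points of a shifted Chebyshev polynomial of degree $k$. Its values there are $\pm1$ with alternating signs, and the numbers $\ell_\lambda(0)$ also alternate in sign. Interpolating this polynomial and evaluating at zero gives

$$\Lambda=\mathcal T_k\Big(\frac{1+\alpha}{1-\alpha}\Big)\le\Big(\frac{1+\sqrt\alpha}{1-\sqrt\alpha}\Big)^k=\Big(1+\frac2w\Big)^k.$$

By (11), $L\le k\log(1+2/w)$.

If $w=\sqrt{\kappa_0}/3$, then $k\le w$. This gives $L\le2$, a contradiction. Therefore $w=\kappa_0/(9k)$ and

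$$L\le k\log(1+18k/\kappa_0).$$

It follows that $k\ge\sqrt{\kappa_0L/18}$. It also follows that either $k\ge L$ or $k\ge L/\log(1+18\xi)$. In both cases $k\ge L/(4\log(e+\xi))$. □

For $\kappa\ge1$, the usual Chebyshev estimate on the interval $[-1,-1/(1+2\kappa)]$ gives $O(\sqrt\kappa\,L)$ steps. The sum bound prevents many eigenvalues from lying near zero at once. This saves a factor of order $\sqrt L$ when $L\le\kappa$.

### 3.2 The Choice of the Weight Matrix

The sets $Y_\epsilon$ are nested, which suggests scaling the weight with the complementarity products.

**Corollary 1.** *Fix a problem and a symmetric positive definite $W_0$. At each interior iterate, take $W=\mu_1W_0$. Then*

$$\kappa=\tfrac14\operatorname{diam}\big(W_0^{1/2}Y_{4s^Tz}\big)^2,$$

*which cannot increase as the gap decreases. Along the central path, $(\tau_i\cdots\tau_{i+j-1})^{1/j}$ never exceeds $70(1+4q/j)^2$ times its value at any larger $\mu$.*

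*Proof.* The first assertion follows from the definition of $\kappa$. On the central path, $\rho_{i,j}^2/\epsilon$ equals $1/(4q)$ times the corresponding squared radius of $W_0^{1/2}Y_\epsilon$. It therefore cannot increase as $\mu$ decreases. Apply the upper bound in (4) at the smaller value of $\mu$ and the lower bound at the larger one. □

Rees and Greif found experimentally that $W=\gamma I$ with $1/\gamma=\max_lG_{ll}$ flattens the hump for LP. On the central path their choice is $\gamma=\mu/\|z\|_\infty^2$. It agrees with the rule of Corollary 1, up to a bounded factor, on any part of the path where $\|z\|_\infty$ varies by a bounded factor.

## 4 An Example with Many Humps

With a fixed weight, the clustering can be gained and lost repeatedly. Our construction adapts the recursive inequalities of Allamigeon, Benchimol, Gaubert and Joswig [1]. Theorem 1 lets us find the spectrum without computing the central path.

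**Theorem 3.** *Let $k\ge2$ and $0<\delta<1$. There is an LP in standard form with $n=7k+3$, and there are central path parameters $\mu^{(0)}>\mu^{(1)}>\dots>\mu^{(2^{k-1})}$, with the following properties for $W=I$.*

* *At each parameter with odd index, $\|r_2\|\le\delta\|r_0\|$ for every $r_0$.*
* *At each parameter with even index, $\|r_k\|\ge(1-\delta)\|r_0\|$ for some $r_0\ne0$.*

*Proof.* We let $t\to\infty$, and allow implied constants to depend on $k$. Minimize $u_0$ over nonnegative variables $u_0,v_0,\dots,u_k,v_k,\eta_1,\dots,\eta_k$, subject to $v_0\le1$ and

$$u_{l+1}\le u_l,\qquad u_{l+1}\le v_l,\qquad v_{l+1}\le t^{-2^{k-l-1}}(u_l+v_l)\qquad(0\le l<k),$$

$$\eta_i\le\chi_iv_k,\qquad\text{where }\chi_i=t^{(2^k-1-i/(k+1))/2}\qquad(1\le i\le k).$$

There are $7k+3$ inequalities in all. Put $\sigma=t^{-2^k}$ and $y=(\eta,\sigma u,\sigma v)$, and write the problem as $\max\{b^Ty:A^Ty\le c\}$. It is the dual of an LP in standard form. The nonnegativity constraints give $A$ full row rank. The problem is strictly feasible and has bounded level sets, so the central path exists.

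For $a\in\{0,2,4,\dots,2^k\}$, let $\epsilon=t^{-a}$ and $\mu^{(a/2)}=\epsilon/(4n)$. The optimal value is zero, so $Y_\epsilon$ is obtained by adding the constraint $u_0\le\epsilon$. This set has a coordinatewise largest point, given by $\bar u_0=\epsilon$, $\bar v_0=1$ and

$$\bar u_{l+1}=\min(\bar u_l,\bar v_l),\qquad \bar v_{l+1}=t^{-2^{k-l-1}}(\bar u_l+\bar v_l),\qquad \bar\eta_i=\chi_i\bar v_k.$$

By induction, $\bar u_k\bar v_k\asymp\epsilon\,t^{1-2^k}$ and $\bar v_l/\bar u_l\asymp t^{D_l}$, where

$$D_0=a,\qquad D_{l+1}=|D_l|-2^{k-l-1}.$$

We have $|D_l|\le2^{k-l}$ for all $l$. Since $a$ is even, $D_l\equiv a\pmod4$ for $l\le k-2$. If $a\equiv0\pmod4$, then $|D_{k-2}|\in\{0,4\}$, so $D_k=1$. If $a\equiv2\pmod4$, then $|D_{k-2}|=2$, so $D_k=-1$. In either case,

$$\bar\eta_i^2/\epsilon\asymp t^{D_k-i/(k+1)}.$$

All the $u_l$ and $v_l$ are at most $2^k$. Hence $Y_\epsilon$ lies within Hausdorff distance $O(\sigma)$ of the box $\prod_i[0,\bar\eta_i]\times\{0\}$. The width of this box in a unit direction $h$ is

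$$\sum_{i\le k}|h_i|\bar\eta_i\asymp\Big(\sum_{i\le k}h_i^2\bar\eta_i^2\Big)^{1/2}.$$

Also $\sigma^2/\epsilon\le t^{-4}$, so $\sigma=o(\bar\eta_k)$. The Courant–Fischer theorem gives $\rho_{i,1}\asymp\bar\eta_i$ for $i\le k$, and $\rho_{k+1,1}=O(\sigma)$. By (4) with $j=1$,

$$\tau_i\asymp t^{D_k-i/(k+1)}\quad(i\le k),\qquad \tau_{k+1}=O(t^{-4}).$$

If $a/2$ is odd, then $\tau_1\to0$, and (14) gives $\|r_2\|\le2\tau_1\|r_0\|$.

If $a/2$ is even, then $\lambda_i/\lambda_{i+1}\to0$ for $i=1,\dots,k$. For the nodes $\lambda_1,\dots,\lambda_{k+1}$, the number

$$\ell_{\lambda_i}(0)=\prod_{l\ne i}\frac{\lambda_l}{\lambda_l-\lambda_i}$$

tends to $1$ when $i=1$ and to $0$ otherwise. Thus $\Lambda\to1$ in (11).

There are finitely many values of $a$, so one sufficiently large $t$ works for all of them. □

The coefficients of this LP have exponentially many digits. The example describes the worst case and is not meant to represent typical problems.

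## 5 Conclusions

At a feasible interior iterate of a convex QP, the near-optimal multipliers determine the negative spectrum of the augmentation-preconditioned matrix up to explicit factors. These factors depend only on the complementarity products and on the number of eigenvalues averaged. On the central path their order is optimal. For LP, and for QP with $q\ge L$, the analysis gives the order of the worst-case MINRES step count in terms of $\kappa$ and the tolerance $e^{-L}$, $L\ge3$.

The step counts assume exact inner solves and do not measure their cost, which may grow as $W$ decreases. The lower bounds allow arbitrary right-hand sides. We have not determined whether the predictor and corrector right-hand sides attain them.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM J. Appl. Algebra Geom.*, 2:140–178, 2018.

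[2] X. Allamigeon, D. Dadush, G. Loho, B. Natura, and L. A. Végh. Interior point methods are not worse than Simplex. arXiv:2206.08810, 2022.

[3] O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.*, 48:499–523, 1986.

[4] K. Ball and M. Prodromou. A sharp combinatorial version of Vaaler's theorem. *Bull. London Math. Soc.*, 41:853–858, 2009.

[5] A. Barvinok and M. Rudelson. A quick estimate for the volume of a polyhedron. arXiv:2112.06322, 2021.

[6] S. Bradley and C. Greif. Augmentation-based preconditioners for saddle-point systems with singular leading blocks. arXiv:2206.13624, 2022.

[7] H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka. Bounds for small-error and zero-error quantum algorithms. In *Proc. 40th IEEE FOCS*, 1999.

[8] G. H. Golub, C. Greif, and J. M. Varah. An algebraic analysis of a block diagonal preconditioner for saddle point systems. *SIAM J. Matrix Anal. Appl.*, 27:779–792, 2006.

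[9] A. Greenbaum. Comparison of splittings used with the conjugate gradient algorithm. *Numer. Math.*, 33:181–193, 1979.

[10] C. Greif and D. Schötzau. Preconditioners for saddle point linear systems with highly singular (1,1) blocks. *ETNA*, 22:114–121, 2006.

[11] B. Morini, V. Simoncini, and M. Tani. Spectral estimates for unreduced symmetric KKT systems arising from interior point methods. *Numer. Linear Algebra Appl.*, 23:776–800, 2016.

[12] T. Rees and C. Greif. A preconditioner for linear systems arising from interior-point optimization methods. Technical Report TR-2006-16, Department of Computer Science, University of British Columbia, 2006.

[13] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Second edition, Cambridge University Press, 2014.

[14] G. Sonnevend. An "analytical centre" for polyhedrons and new classes of global algorithms for linear (smooth, convex) programming. In *Lecture Notes in Control and Information Sciences* 84, pages 866–875. Springer, 1986.

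[15] J. D. Vaaler. A geometric inequality with applications to linear forms. *Pacific J. Math.*, 83:543–553, 1979.

[16] Z. Xiong and R. M. Freund. The role of level-set geometry on the performance of PDHG for conic linear optimization. arXiv:2406.01942, 2024.
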